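# When Is a Barycentric Projection an Optimal Transport Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, the barycentric projection of an optimal plan is the map closest to the plan, and it is itself an optimal transport map. We prove that these two properties conflict on every other complete Riemannian manifold, and by a definite amount. Requiring the representative of a plan to be an optimal map multiplies its error by at least 2 in the worst case, whatever rule constructs it. The factor is exactly 2 on every non-Euclidean manifold of nonnegative curvature, and exactly 4 on hyperbolic spaces and on SPD matrices with the affine-invariant metric. We then determine, for each level of entropic regularization, the manifolds on which the tangential projection is always an optimal map. This answers a question of Cohen, Amos and Lipman on soft minima of squared distances. Finally, on compact normal homogeneous spaces, a heat-kernel projection is always an optimal diffeomorphism. The underlying inequality sharpens Hamilton's matrix Harnack inequality.

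## 1 Introduction

A map extracted from an optimal transport plan is often used as though it were still optimal. Displacement interpolation, linearized transport and transport-based quantiles all rely on this property. In Euclidean space it holds. The destinations of a source point lie in the subdifferential of a convex potential, so their average does too.

You (2026) studies two extensions of this average to a Riemannian manifold $M$. The intrinsic projection takes the Fréchet mean of the destinations. It minimizes the representation error $\mathcal E_\pi$, and the minimum is the Monge defect $V(\pi)$. The tangential projection averages logarithms at the source point and serves as a local surrogate. That paper makes no claim that either map is optimal when the plan splits mass.

We ask how well any optimal map can represent an optimal plan. Let $\Lambda(M)$ be the worst ratio between the error of the best optimal map and the Monge defect. The main result is a gap theorem.

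| Complete manifold $M$ | $\Lambda(M)$ |
|---|---|
| Euclidean space | $1$ |
| Every other manifold | between $2$ and $4$ |
| Every other manifold of nonnegative curvature | $2$ |
| Hyperbolic spaces and affine-invariant SPD matrices | $4$ |

The upper bounds come from hard assignment, which keeps the best destination of each source point. On spheres, tori, rotation groups and SPD matrices, therefore, no optimality-preserving rule has a better worst-case guarantee than hard assignment.

Our contributions are as follows.

1. We prove the gap theorem. It covers all plan-to-map rules, including discontinuous ones and those that use the entire plan. In particular, the intrinsic projection preserves optimality only in Euclidean space.
2. We give a necessary and sufficient condition for the tangential projection to turn all entropic plans of a given regularization into optimal maps.
3. We show that a heat-kernel projection is an optimal diffeomorphism on every compact normal homogeneous space. It is defined out of sample and is smooth across cut loci.

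Section 2 reviews earlier work and Section 3 fixes notation. Sections 4, 5 and 6 present the three results, and Section 7 discusses their scope. The proofs are in Appendix A.

## 2 Background

### 2.1 Optimality of barycentric projections

The Euclidean statement is classical for exact plans (Ambrosio et al., 2008, Section 12.4). For entropic plans, the projection is again the gradient of a convex function (Pooladian and Niles-Weed, 2021). The tangential operation on manifolds is studied by Gigli (2011) and Sarrazin and Schmitzer (2024). Micheli et al. (2026) use intrinsic projections of entropic plans.

Loeper (2009) showed that the Ma–Trudinger–Wang (MTW) condition governs whether $c$-subdifferentials are connected. His maximum principle was developed further by Kim and McCann (2010) and Figalli, Rifford and Villani (2011). That averaging can destroy optimality is implicit in this theory. Our Lemma 4 is Loeper's obstruction, and the unregularized case of Theorem 10 reformulates his principle. The gap theorem needs a further obstruction, because it also holds on manifolds that satisfy MTW.

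### 2.2 Soft minima and heat kernels

Cohen et al. (2021) build flows from soft minima of squared distances. They leave open whether these functions are $c$-concave on the sphere and on more general manifolds. Nonnegative cross-curvature makes the class of $c$-concave functions convex (Figalli, Kim and McCann, 2011; Sei, 2013; Léger et al., 2024), and this yields a sufficient condition through the Gibbs variational formula. We find the exact condition at each regularization. It belongs to the family introduced for regularity theory by Loeper and Villani (2010).

Hamilton (1993) proved a matrix Harnack inequality on compact manifolds with nonnegative sectional curvature and parallel Ricci tensor. In Euclidean space it expresses the log-convexity of a Laplace transform (Helmensdorfer and Topping, 2013). Section 6 carries that argument to curved spaces. It is inspired by the realization of compact Lie groups as quotients of Hilbert space (Terng and Thorbergsson, 1995), which Lebedeva et al. (2019) applied to cross-curvature.

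## 3 Problem setup

### 3.1 Plans, maps, and projections

Throughout, $M$ is a smooth, connected, complete Riemannian manifold without boundary, of dimension $n$, and $c=\frac12d^2$. A vector $v\in T_xM$ is *minimizing* if $d(x,\exp_xv)=|v|$. The injectivity domain $I(x)$ consists of the $v$ for which $tv$ is minimizing for some $t>1$. It is open, its closure is the set of minimizing vectors, and $\log_x$ maps $M\setminus\operatorname{Cut}(x)$ diffeomorphically onto it.

All marginals have finite second moments. Put
$$h_{x,z}(y):=c(x,y)-c(z,y).$$
A subset of $M\times M$ is *cyclically monotone* if $\sum_i h_{x_i,x_{i+1}}(y_i)\le0$ for every finite cycle of its points $(x_i,y_i)$. An optimal plan has cyclically monotone support, and a plan concentrated on a cyclically monotone set is optimal (Villani, 2009, Theorem 5.10). A map $T$ is *optimal for $\mu$* if $(\mathrm{id},T)_\#\mu$ is an optimal plan between $\mu$ and $T_\#\mu$.

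Let $\pi$ couple $\mu$ and $\nu$. We call its conditional law $\pi_x$ the *row* at $x$. With $F_\rho(z):=\int c(z,y)\,d\rho(y)$, set
$$\mathcal E_\pi(T):=\int F_{\pi_x}(T(x))\,d\mu(x),\qquad V_\pi(x):=\min_MF_{\pi_x},\qquad V(\pi):=\int V_\pi\,d\mu .$$
An intrinsic projection $B_\pi$ selects a minimizer of each $F_{\pi_x}$, so $\mathcal E_\pi(B_\pi)=V(\pi)$.

We say that $\pi$ *avoids the cut locus* if $y\notin\operatorname{Cut}(x)$ for $\pi$-almost every $(x,y)$. Its tangential projection is then
$$\widetilde B_\pi(x):=\exp_x m_\pi(x),\qquad m_\pi(x):=\int\log_xy\,d\pi_x(y).$$

**Definition 1 (Price of optimality).** Let
$$\Lambda(M):=\sup_\pi\ \inf_{T\text{ optimal for }\mu}\frac{\mathcal E_\pi(T)}{V(\pi)},$$
where $\pi$ ranges over finitely supported optimal plans with $V(\pi)>0$, and $\mu$ is the first marginal of $\pi$.

For $\varepsilon>0$, an *$\varepsilon$-plan* is a coupling of the form
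$$\pi(dx,dy)=e^{(f(x)+g(y)-c(x,y))/\varepsilon}\,\mu(dx)\,\nu(dy),$$
with $f,g$ real and Borel. This is the form of an entropic optimal plan. A *$0$-plan* is an exact optimal plan.

### 3.2 Geometric regimes

For $v\in I(x)$, let $A_x(v)$ be the Hessian at $x$ of $c(\cdot,\exp_xv)$. The cross-curvature is
$$\mathfrak S_{x,v}(\xi,\eta):=-\frac{d^2}{ds^2}\Big|_{s=0}A_x(v+s\eta)(\xi,\xi).$$
The MTW condition requires $\mathfrak S_{x,v}(\xi,\eta)\ge0$ whenever $\xi\perp\eta$. At $v=0$ and for orthonormal $\xi,\eta$, the cross-curvature is $2/3$ of the sectional curvature (Loeper, 2009). We use the following regimes.

**$(\mathrm C_0)$** Every $I(x)$ is convex, and MTW holds.

**$(\mathrm C_\varepsilon)$, $\varepsilon>0$.** Every $I(x)$ is convex, and $\mathfrak S_{x,v}(\xi,\eta)\ge-\frac2\varepsilon\langle\xi,\eta\rangle^2$ for all $x,v,\xi,\eta$.

## 4 The price of optimality

### 4.1 Reduction to one row

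Optimality links all rows of a plan. Its worst-case price can nevertheless be read from a single row. For a finite set $S\subset M$, define the closed set
$$H_x(S):=\Big\{b\in M:\ h_{x,z}(b)\le\max_{y\in S}h_{x,z}(y)\ \text{ for all }z\in M\Big\}.$$
We call it the *hull* of $S$ seen from $x$. It contains $S$, and in Euclidean space it is the convex hull. For a finitely supported probability measure $\rho$ that is not a point mass, put
$$\lambda(x,\rho):=\frac{\min_{H_x(\operatorname{spt}\rho)}F_\rho}{\min_MF_\rho}.$$

**Proposition 2 (Hull formula).** *We have $\Lambda(M)=\sup_{x,\rho}\lambda(x,\rho)$. The bound $\Lambda(M)\ge\lambda(x,\rho)$ is witnessed by plans with a uniform source, a target supported on $\operatorname{spt}\rho$, and one split row.*

The next lemma shows that the points of a hull are tangential averages, possibly with altered weights.

**Lemma 3 (Hulls are tangential).** *Suppose $S\cap\operatorname{Cut}(x)=\emptyset$. Every minimizing vector from $x$ to a point of $H_x(S)$ lies in the convex hull of $\log_xS$.*

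### 4.2 Two obstructions and the gap theorem

For $\rho=\frac12(\delta_{y_0}+\delta_{y_1})$, a midpoint has error $d(y_0,y_1)^2/8$ and either endpoint has twice that error. We therefore look for hulls that contain nothing much better than an endpoint. Failure of MTW provides them.

**Lemma 4 (Curvature obstruction).** *Suppose $\mathfrak S_{x,v}(\xi,\eta)<0$ with $\xi\perp\eta$, and let $y_\pm=\exp_x(v\pm r\eta)$. For small $r>0$, we have $H_x(\{y_-,y_+\})=\{y_-,y_+\}$.*

A cut point also provides them, however degenerate it is. In this case the hull may be connected, but it joins two nearby destinations by a long detour.

**Lemma 5 (Cut-locus obstruction).** *If $\operatorname{Cut}(x)\neq\emptyset$, then*
$$\sup_{y_0\ne y_1}\lambda\big(x,\tfrac12(\delta_{y_0}+\delta_{y_1})\big)=2.$$

Only Euclidean space escapes both obstructions.

**Theorem 6 (Gap theorem).**

1. *$\Lambda(\mathbb R^n)=1$.*
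2. *If $M$ is not isometric to $\mathbb R^n$, then $2\le\Lambda(M)\le4$. The lower bound already holds for plans with a uniform source and two target points.*
3. *If in addition $M$ has nonnegative sectional curvature, then $\Lambda(M)=2$.*
4. *If $M$ contains a totally geodesic, distance-preserving copy of a hyperbolic plane, then $\Lambda(M)=4$.*

Part 4 applies to every symmetric space of noncompact type, and to $\mathrm{SPD}(k)$ for $k\ge2$. Since the intrinsic projection has ratio one, we obtain a rigidity statement.

**Corollary 7 (Euclidean rigidity).** *Every finitely supported optimal plan on $M$ has an intrinsic projection that is an optimal map if and only if $M$ is isometric to $\mathbb R^n$.*

The gap theorem concerns exact optimality. On Hadamard manifolds an approximate form survives, with a loss that does not depend on how far mass travels.

**Proposition 8 (Approximate optimality).** *Let $M$ be a Hadamard manifold with sectional curvature at least $-\kappa$. If $\pi$ is optimal and $V_\pi\le\bar V$ almost everywhere, then*
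$$\int d(x,B_\pi(x))^2\,d\mu(x)\le\Big(1+\frac23\kappa\bar V\Big)\,W_2^2\big(\mu,(B_\pi)_\#\mu\big).$$

## 5 Tangential projection of exact and entropic plans

Lemma 3 singles out the tangential projection as the natural candidate for preserving optimality. For entropic plans, the relevant property is convexity of $e^{h_{x,z}/\varepsilon}$ in logarithmic coordinates.

Given $\zeta\in T_yM$, write $a(p)=A_y(p)(\zeta,\zeta)$. Consider the inequality
$$D(p,q):=a(p)+da(p)[q-p]-a(q)\ \ge\ -\frac1\varepsilon\langle q-p,\zeta\rangle^2,\qquad p,q\in I(y).\tag{1}$$

**Lemma 9 (Exponential convexity).** *Let $\varepsilon>0$, and suppose (1) holds for all $y,\zeta,p,q$. Then for all $x,z\in M$, the function $v\mapsto e^{h_{x,z}(\exp_xv)/\varepsilon}$ is convex on every segment contained in $I(x)$.*

Recall that a real function is $c$-concave if it is an infimum of functions of the form $c(\cdot,y)+\alpha$.

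**Theorem 10 (Optimality of the tangential projection).** *For each $\varepsilon\ge0$, the following are equivalent.*

*(i) $M$ satisfies $(\mathrm C_\varepsilon)$.*

*(ii) For every $\varepsilon$-plan $\pi$ that avoids the cut locus, $\widetilde B_\pi$ is optimal for the first marginal.*

*(iii) Statement (ii) holds for finitely supported plans.*

*For $\varepsilon>0$ they are also equivalent to the following.*

*(iv) Every finite soft minimum $-\varepsilon\log\sum_je^{-(c(\cdot,y_j)+\alpha_j)/\varepsilon}$ is $c$-concave.*

This answers the question of Cohen et al. (2021). Spheres, and more generally quotients of compact Lie groups with bi-invariant metrics, have convex injectivity domains and $\mathfrak S\ge0$ (Kim and McCann, 2012; Lebedeva et al., 2019). On them the answer is yes for every $\varepsilon$. If $M$ has one negative sectional curvature, the answer is no for every $\varepsilon$.

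The theorem also shows when the factor 2 disappears for concentrated rows.

**Corollary 11 (Concentrated rows).** *If MTW fails at $(x,v)$, the bound $\Lambda(M)\ge2$ is witnessed by plans whose only split row is at $x$, with destinations arbitrarily close to $\exp_xv$.*

*Suppose instead that $(\mathrm C_0)$ holds, and let $K$ be a compact set of pairs $(x,y)$ with $y\notin\operatorname{Cut}(x)$. For small $s$, every finitely supported optimal plan whose split rows lie in $K$ and have diameter at most $s$ admits an optimal map $T$ with*
$$\mathcal E_\pi(T)\le(1+C_Ks)V(\pi).$$

A recent preprint proves that MTW implies convexity of injectivity domains on compact manifolds (OpenAI, 2026). With that result, the two cases are exhaustive for compact $M$. None of our proofs uses it.

## 6 A heat-kernel projection

Even on the sphere, the tangential projection is singular at cut loci. The heat kernel removes the singularity and retains optimality.

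In this section $M=G/K$ is compact normal homogeneous. That is, $G$ is a compact connected Lie group with a bi-invariant metric, $K$ is a closed subgroup, and $M$ has the quotient metric. Examples include flat tori, spheres, rotation groups, Grassmannians, and Stiefel manifolds with the canonical metric.

Let $p_\varepsilon$ be the kernel of $P_\varepsilon=e^{\varepsilon\Delta/2}$. For a nonzero finite measure $\rho$, put
$$U:=\int p_\varepsilon(\cdot,y)\,d\rho(y),\qquad\phi:=\varepsilon\log U,\qquad\widehat B(x):=\exp_x\nabla\phi(x).$$
A Schrödinger plan $\pi(dx,dy)=\alpha(x)\beta(y)p_\varepsilon(x,y)\,\mu(dx)\nu(dy)$ corresponds to $\rho=\beta\nu$. In that case
$$\widehat B(x)=\exp_x\int\varepsilon\nabla_x\log p_\varepsilon(x,y)\,d\pi_x(y).$$
This is the tangential projection with the score $\varepsilon\nabla_x\log p_\varepsilon(x,y)$ in place of $\log_xy$.

The key fact is that $U\circ\exp_y$ is a Gaussian mixture on the entire tangent space.

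**Lemma 12 (Gaussian representation).** *For each $y\in M$ there is a finite measure $\sigma_y$ on $T_yM$, not carried by an affine hyperplane, such that*
$$U(\exp_yw)=e^{-|w|^2/2\varepsilon}\int e^{\langle w,\zeta\rangle}\,d\sigma_y(\zeta)\qquad\text{for all }w\in T_yM.$$

**Theorem 13 (Optimal diffeomorphisms and a sharp Harnack inequality).** *For every $\varepsilon>0$ and every $\rho$, the map $\widehat B$ is a smooth diffeomorphism of $M$ and is optimal for every source measure. Moreover, $\nabla\phi(x)\in I(x)$ and*
$$\nabla^2\phi(x)+A_x(\nabla\phi(x))>0\qquad\text{for all }x\in M.\tag{2}$$

In this notation Hamilton's inequality is $\nabla^2\phi+\mathrm{Id}\ge0$. Nonnegative curvature gives $A_x\le\mathrm{Id}$, so (2) is stronger, and it does not require a parallel Ricci tensor. On the unit sphere, $A_x(v)$ equals $|v|\cot|v|$ on $v^\perp$.

Inequality (2) is asymptotically sharp at every $v\in I(x)$. Indeed, for $\rho=\delta_{\exp_xv}$ we have $\phi\to-c(\cdot,\exp_xv)$ as $\varepsilon\to0$, together with the first two derivatives at $x$ (Malliavin and Stroock, 1996).

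## 7 Conclusion

Outside Euclidean space, a plan-to-map rule cannot always deliver both the least error and an optimal map. The intrinsic projection delivers the first. The tangential projection delivers the second exactly in regime $(\mathrm C_\varepsilon)$. On compact normal homogeneous spaces, the heat-kernel projection is optimal, smooth and invertible.

The constant $\Lambda(M)$ is a worst-case quantity. It is approached by plans with one light split row and does not describe typical data. We have not determined its value in $[2,4]$ for general manifolds with some negative curvature. Nor have we characterized all manifolds for which Theorem 13 holds.

## A Proofs of theoretical results

We repeatedly use the first-variation inequality. If $w$ is any minimizing vector from $x$ to $b$, then
$$c(\exp_x\xi,b)\le c(x,b)-\langle w,\xi\rangle+O(|\xi|^2).\tag{3}$$

### A.1 Proof of Proposition 2

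*Upper bound.* Given a finitely supported optimal plan, let $T(x)$ minimize $F_{\pi_x}$ on $H_x(\operatorname{spt}\pi_x)$. For any cycle of source points, there are $y_i\in\operatorname{spt}\pi_{x_i}$ with
$$\sum_ih_{x_i,x_{i+1}}(T(x_i))\le\sum_ih_{x_i,x_{i+1}}(y_i)\le0.$$
Thus $T$ is optimal. Summing over rows gives $\Lambda\le\sup\lambda$.

*Lower bound.* Fix $x$ and $\rho$, let $S=\operatorname{spt}\rho$, and set
$$u(z):=\min_{y\in S}\,[c(z,y)-c(x,y)].$$
Call $y$ *active at $z$* if it attains this minimum. Active pairs satisfy $h_{z,z'}(y)\le u(z)-u(z')$, so they form a cyclically monotone set. Every point of $S$ is active at $x$.

Take any dense sequence of distinct points $z_i\ne x$, and choose $y_i$ active at $z_i$. The plans
$$\pi_N:=\frac1{N+1}\Big(\delta_x\otimes\rho+\sum_{i\le N}\delta_{(z_i,y_i)}\Big)$$
are optimal, and
$$\frac{\mathcal E_{\pi_N}(T)}{V(\pi_N)}=\frac{F_\rho(T(x))+\sum_{i\le N}c(T(z_i),y_i)}{\min_MF_\rho}.\tag{4}$$

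**Claim.** *Let $T_N$ be optimal for the source of $\pi_N$, with $\sum_{i\le N}c(T_N(z_i),y_i)$ bounded. Then every limit point $b$ of $T_N(x)$ lies in $H_x(S)$.*

Pass to a subsequence along which $T_N(x)\to b$ and the finite graphs of $T_N$ converge in the Kuratowski sense. The limit $\Gamma$ is closed and cyclically monotone, and it contains $(x,b)$.

Fix $z\in M$. If $r$ is small and $d(z_i,z)<r$, then $y_i$ is active at $z$. The number of such indices $i\le N$ tends to infinity, so the least value of $c(T_N(z_i),y_i)$ among them tends to zero. Letting $N\to\infty$ and then $r\to0$, we find that $\Gamma$ contains an active pair $(z,y)$.

In particular $\Gamma$ projects onto $M$. The Rockafellar–Rüschendorf construction therefore gives a finite function $\varphi$ on $M$ with
$$\varphi(z')-\varphi(z)\le c(z',y)-c(z,y)\qquad\text{for all }(z,y)\in\Gamma,\ z'\in M.$$
Every $z$ has a partner in the finite set $S$, so $\varphi$ is locally Lipschitz. At almost every $z$, the functions $\varphi$, $u$ and $c(\cdot,y)$, $y\in S$, are all differentiable. At such a point $\nabla\varphi$ and $\nabla u$ both equal $\nabla c(\cdot,y)$, for an active $y$ with $(z,y)\in\Gamma$. Hence $\varphi-u$ is constant. The inequality for $(x,b)$ becomes $u(z')\le c(z',b)-c(x,b)$ for all $z'$, which proves the claim.

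Now choose optimal maps $T_N$ whose ratios (4) are within $1/N$ of the infimum. The ratios are bounded, because selecting an active destination at each source point gives an optimal map. Since $F_\rho$ is coercive, $T_N(x)$ is bounded. By the claim, the lower limit of the ratios is at least $\lambda(x,\rho)$. ∎

### A.2 Proof of Lemma 3

Let $w$ be minimizing from $x$ to $b\in H_x(S)$. Take $z=\exp_x(t\xi)$ in the definition of the hull. By (3),
$$t\langle w,\xi\rangle\le h_{x,z}(b)+O(t^2)\le t\max_{y\in S}\langle\log_xy,\xi\rangle+O(t^2).$$
Let $t\downarrow0$. Since $\xi$ is arbitrary, the separation theorem gives the result. ∎

### A.3 Proof of Lemma 4

For small $r$, the function $a(s)=A_x(v+s\eta)(\xi,\xi)$ is strictly convex on $[-r,r]$. By Lemma 3, every point of the hull has the form $y_s=\exp_x(v+s\eta)$ with $|s|\le r$. Set $z_t=\exp_x(t\xi+\frac12t^2\beta\eta)$. Since $\xi\perp\eta$,
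$$h_{x,z_t}(y_s)=t\langle\xi,v\rangle+\frac{t^2}2\big[\beta\langle\eta,v+s\eta\rangle-a(s)\big]+O(t^3).$$
Choose $\beta$ so that the bracket takes equal values at $s=\pm r$. By strict concavity it is larger at every interior $s$. For small $t$, the point $z_t$ then excludes $y_s$ from the hull. ∎

### A.4 Proof of Lemma 5

The hull contains both endpoints, so the supremum is at most 2. We prove the reverse inequality in three steps.

**Step 1: two geodesics with a common endpoint.** Let $v\ne w$ be minimizing vectors from $x$ to a point $z$, with final velocities $p\ne q$ in $T_zM$. Put
$$R=|v|,\qquad\delta=|w-v|,\qquad v_t=(1-t)v+tw.$$
The curve $\gamma(t)=\exp_xv_t$ is a loop at $z$. Let $a_0=\gamma'(0)$ and $a_1=\gamma'(1)$. The Gauss lemma gives
$$\langle a_0,p\rangle=-\delta^2/2,\qquad\langle a_1,q\rangle=\delta^2/2.\tag{5}$$
In particular $|a_j|\ge\delta^2/(2R)$. Define
$$\alpha:=\max_{j=0,1}\frac{\langle a_j,p-q\rangle_+}{|a_j|\,|p-q|}.$$

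Let $\rho_s$ be uniform on $\exp_x((1-s)v)$ and $\exp_x((1-s)w)$. These points lie outside $\operatorname{Cut}(x)$, and their normal coordinates at $z$ are $-sp$ and $-sq$. We show that
$$\liminf_{s\downarrow0}\lambda(x,\rho_s)\ge2-\alpha^2.\tag{6}$$

Let $b_s$ minimize $F_{\rho_s}$ on the hull. Comparison with an endpoint gives $d(b_s,z)=O(s)$. By Lemma 3, $b_s=\exp_x((1-s)v_{t_s})$ for some $t_s\in[0,1]$. Therefore
$$R^2-O(s)\le d(x,b_s)^2\le|v_{t_s}|^2=R^2-t_s(1-t_s)\delta^2,$$
so $t_s(1-t_s)=O(s)$.

Along a subsequence realizing the lower limit, either $t_s/s$ or $(1-t_s)/s$ converges to some $\tau\ge0$. Then $s^{-1}\log_zb_s$ tends to $-p+\tau a_0$ or to $-q-\tau a_1$. For the corresponding $j$,
$$\frac{F_{\rho_s}(b_s)}{s^2}\to\frac14|p-q|^2-\frac\tau2\langle a_j,p-q\rangle+\frac{\tau^2}2|a_j|^2\ \ge\ \frac{2-\alpha^2}8|p-q|^2.$$
Since $s^{-2}\min_MF_{\rho_s}\to|p-q|^2/8$, this proves (6).

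**Step 2: two cases in which $\alpha$ is small.** If $q=-p$, then (5) gives $\alpha=0$.

Suppose instead that $v,w$ stay bounded and $\delta\to0$. We claim that $\alpha=O(\delta)$. Work in normal coordinates at $z$. Let $P(t)$ be the covector dual to the final velocity of the geodesic with initial velocity $v_t$. The $k$-th derivatives of $\gamma$ and $P$ are $O(\delta^k)$, uniformly. Since $\int_0^1\gamma'=0$,
$$\gamma'(t)=(t-\tfrac12)\gamma''(\tfrac12)+O(\delta^3),\qquad P(t)-P(\tfrac12)=(t-\tfrac12)(q-p)+O(\delta^2).$$
The Gauss lemma gives $P\cdot\gamma'=\frac{d}{dt}\frac12|v_t|^2$, whose integral vanishes. Hence
$$0=\int_0^1\big(P(t)-P(\tfrac12)\big)\cdot\gamma'(t)\,dt=\frac1{12}\big\langle q-p,\gamma''(\tfrac12)\big\rangle+O(\delta^4).$$
It follows that $\langle a_j,p-q\rangle=O(\delta^4)$. The reversed geodesic flow is locally Lipschitz, so $|p-q|\ge\delta/C$. Together with $|a_j|\ge\delta^2/(2R)$, this gives $\alpha=O(\delta)$.

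**Step 3: one of these cases occurs.** We adapt the argument of Klingenberg's lemma. Let $z$ be a cut point nearest to $x$, at distance $R$. Let $L$ be the compact set of minimizing vectors from $x$ to $z$.

If $L$ is infinite, it contains distinct vectors arbitrarily close to each other.

If $L=\{v\}$, we use the theorem of Bishop (1977) that points reached by at least two minimizing geodesics are dense in $\operatorname{Cut}(x)$. As such points approach $z$, all their minimizing vectors approach $v$. Again $\delta\to0$.

Finally, suppose $L$ is finite and contains $v\ne w$. If $q\ne-p$, consider the path
$$\theta\mapsto\exp_z\big(-s[(1-\theta)p+\theta q]\big),\qquad0\le\theta\le1.$$
Apply (3) at $z$ with the minimizing vectors $-p$ and $-q$, and average. Along the path,
$$c(\cdot,x)\le\frac{R^2}2-\frac s2\big(R^2+\langle p,q\rangle\big)+O(s^2).$$
For small $s$ the path therefore lies in the open ball $B(x,R)$, where $\log_x$ is continuous. Its logarithm joins $(1-s)v$ to $(1-s)w$. As $s\downarrow0$, this logarithm lies in arbitrarily small neighborhoods of the finite set $L$, which is impossible. Thus $q=-p$.

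In every case, (6) and Step 2 complete the proof. ∎

### A.5 Proof of Theorem 6 and Corollary 7

In $\mathbb R^n$ the hull contains the mean, so $\Lambda=1$ and the intrinsic projection is optimal.

*Lower bound.* Suppose $\lambda(x,\rho)$ is bounded by a constant less than 2 over all $x$ and all uniform two-point measures $\rho$. By Lemma 4, MTW holds, so the sectional curvature is nonnegative. By Lemma 5, all cut loci are empty, so every geodesic is a line. The splitting theorem gives $M=\mathbb R^n$. Proposition 2 now yields the lower bound in part 2, and with it Corollary 7.

*Upper bounds.* Let $b$ be a Fréchet mean of $\rho$, and let $Y,Y'$ be independent with law $\rho$. The triangle inequality gives
$$\min_{\operatorname{spt}\rho}F_\rho\le\tfrac12\mathbb E\,d(Y,Y')^2\le4F_\rho(b).$$
In nonnegative curvature, choose minimizing vectors $\ell(y)$ from $b$ to $y$. Toponogov's theorem gives
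$$\tfrac12\mathbb E\,d(Y,Y')^2\le\tfrac12\mathbb E|\ell(Y)-\ell(Y')|^2\le\mathbb E|\ell(Y)|^2=2F_\rho(b).$$

*Hyperbolic planes.* Rescale so that the plane has curvature $-1$, and fix $x$ in it. Let $\rho$ be uniform on $k$ equally spaced points $y_j$ of the circle of radius $R$ about $x$. Geodesics of the plane minimize in $M$ for all time, so $y_j\notin\operatorname{Cut}(x)$. By Lemma 3, the hull lies in the plane.

By the hyperbolic law of cosines, there is $C=C(k)$ with the following property. Two points at distances $r,r'$ from $x$ that subtend an angle at least $\pi/k$ are at distance at least $r+r'-C$.

Let $b$ lie in the hull, with $r=d(x,b)$. Test the hull inequality at a point $z$ of the circle halfway between two consecutive $y_j$. For large $R$ this gives
$$(R+r)^2-r^2\ge d(z,b)^2-r^2\ge(2R-C)^2-R^2,$$
so $r\ge R-2C$. All but at most one $y_j$ subtend an angle at least $\pi/k$ with $b$. Consequently
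$$\lambda(x,\rho)\ge\Big(1-\frac1k\Big)\frac{(2R-3C)^2}{R^2}.$$
Let $R\to\infty$ and then $k\to\infty$. ∎

### A.6 Proof of Proposition 8

Write $b=B_\pi(x)$ and $r=d(b,y)$. The triangle comparison of Zhang and Sra (2016) states that
$$c(z,y)\le c(b,y)-\langle\log_bz,\log_by\rangle+\sqrt\kappa\,r\coth(\sqrt\kappa\,r)\,c(z,b).$$
Integrate against $\pi_x$, using $\int\log_by\,d\pi_x=0$ and $t\coth t\le1+t^2/3$. Together with the variance inequality (Sturm, 2003), this gives
$$c(z,b)\le F_{\pi_x}(z)-V_\pi(x)\le\big(1+\tfrac23\kappa\bar V\big)c(z,b).$$

By gluing, choose $X,Z\sim\mu$ such that $(Z,B_\pi(X))$ is an optimal coupling. Draw $Y\sim\pi_X$ conditionally independently of $Z$. Since $(Z,Y)$ couples $\mu$ and $\nu$, optimality of $\pi$ gives $\mathbb EF_{\pi_X}(X)\le\mathbb EF_{\pi_X}(Z)$. Subtract $V(\pi)$ and apply the two bounds. ∎

### A.7 Proof of Lemma 9

The smooth computation follows Kim and McCann (2010). Let $v\in I(x)$, and set $y_t=\exp_x(v+t\eta)$, $y=y_0$, $\zeta=\dot y_0$, $p=\log_yx$ and $h(t)=h_{x,z}(y_t)$. If $z=\exp_yq$ with $q\in I(y)$, then
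$$h''(0)=a(p)-a(q)+\langle q-p,\nabla_t\dot y_t|_{t=0}\rangle.$$
The gradient of $h(t)$ in $z$ at $z=x$ is $v+t\eta$, which is affine in $t$. So the derivative of $h''(0)$ in $q$ vanishes at $q=p$. This identifies $da(p)$ with $\nabla_t\dot y_t|_{t=0}$, and gives
$$h'(0)=\langle q-p,\zeta\rangle,\qquad h''(0)=D(p,q).\tag{7}$$
Thus (1) says precisely that $(e^{h/\varepsilon})''(0)\ge0$.

For general $z$ we use Calabi's barrier. Let $q$ be minimizing from $y$ to $z$, and put $z_\theta=\exp_y(\theta q)$ for $0<\theta<1$. The function
$$h_\theta(t):=c(x,y_t)-\frac{c(z_\theta,y_t)}\theta-\frac{c(z,z_\theta)}{1-\theta}$$
is smooth near $0$ and satisfies $h_\theta\le h$, with equality at $0$. The same computation gives
$$h_\theta'(0)=\langle q-p,\zeta\rangle,\qquad h_\theta''(0)=\frac{D(p,\theta q)}\theta+\Big(1-\frac1\theta\Big)\big(a(p)-da(p)[p]\big).$$
By (1), $\liminf_{\theta\uparrow1}(e^{h_\theta/\varepsilon})''(0)\ge0$. So at every point of the segment, the continuous function $e^{h/\varepsilon}$ has smooth lower barriers whose second derivatives exceed any given negative number. It is therefore convex. ∎

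### A.8 Proof of Theorem 10

The implication (ii)⇒(iii) is immediate.

**(i)⇒(ii) for $\varepsilon>0$.** Under $(\mathrm C_\varepsilon)$, the function $p\mapsto a(p)-\langle p,\zeta\rangle^2/\varepsilon$ is concave on the convex set $I(y)$. This gives (1). For $x,z$ in a set of full $\mu$-measure, Lemma 9 and Jensen's inequality yield
$$e^{h_{x,z}(\widetilde B_\pi(x))/\varepsilon}\le\int e^{h_{x,z}(y)/\varepsilon}\,d\pi_x(y)=\int e^{(f(x)+g(y)-c(z,y))/\varepsilon}\,d\nu(y)=e^{(f(x)-f(z))/\varepsilon}.$$
Hence
$$h_{x,z}(\widetilde B_\pi(x))\le f(x)-f(z).\tag{8}$$
Summing over cycles proves cyclical monotonicity. The image measure has finite second moment because $d(x,\widetilde B_\pi(x))\le|m_\pi(x)|$. So $\widetilde B_\pi$ is optimal.

**(i)⇒(iv).** Let $f$ be a finite soft minimum, and let $x$ lie outside the cut loci of the $y_j$. Apply the same Jensen argument with weights $e^{(f(x)-c(x,y_j)-\alpha_j)/\varepsilon}$. It gives $h_{x,z}(b)\le f(x)-f(z)$ for all $z\in M$, where $b=\exp_x(-\nabla f(x))$. Such $x$ are dense and $b$ is locally bounded. By passing to limits, every $x$ has a point $b$ with this property, so $f$ is $c$-concave.

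**(iv)⇒(iii).** The potential $f$ of a finitely supported $\varepsilon$-plan extends to a soft minimum on $M$, and $m_\pi=-\nabla f$ at the source points. Fix a source point $x$. By $c$-concavity there are points $b_k$ with
$$f(z)-f(x)\le c(z,b_k)-c(x,b_k)+o(1),$$
uniformly in $z$. They stay bounded: otherwise, taking $z$ at unit distance from $x$ toward $b_k$ would contradict local boundedness of $f$. By (3), any limit of the $b_k$ equals $\exp_x(-\nabla f(x))$. This proves (8).

**(iii)⇒(i) for $\varepsilon>0$: the curvature bound.** Fix $y,\zeta$ and $p,q\in I(y)$. Put $x=\exp_yp$, $z=\exp_yq$ and $v=\log_xy$, and choose $\eta$ with $(d\exp_x)_v\eta=\zeta$. For small $r$, let
$$y_\pm=\exp_x(v\pm r\eta),\qquad f(w)=-\varepsilon\log\Big(\frac12\sum_\pm e^{h_{x,w}(y_\pm)/\varepsilon}\Big).$$
On any finite source set outside $\operatorname{Cut}(y_\pm)$, the weights $\frac12e^{(f(w)+h_{x,w}(y_\pm))/\varepsilon}$ are the rows of an $\varepsilon$-plan. Its tangential projection is $T(w)=\exp_w(-\nabla f(w))$. By (iii), the graph of $T$ is cyclically monotone. Also $T(x)=y$ and $f(x)=0$.

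The broken geodesic from $z$ through $y$ to $x$ avoids $\operatorname{Cut}(y)$. For small $r$, it avoids $\operatorname{Cut}(y_\pm)$ as well. Along it, $-\nabla f(w)$ is uniformly close to $\log_wy$ and hence belongs to $I(w)$. So $c(\cdot,T(w))$ is smooth near $w$, with gradient $\nabla f(w)$ at $w$.

Apply cyclical monotonicity to a partition $w_0=z,\dots,w_k=x$ of this path:
$$\sum_{i<k}h_{w_i,w_{i+1}}(T(w_i))+h_{x,z}(y)\le0.$$
As the mesh tends to zero, the sum tends to $f(z)-f(x)$. Therefore
$$e^{h_{x,z}(y)/\varepsilon}\le\frac12\sum_\pm e^{h_{x,z}(y_\pm)/\varepsilon}.$$
Letting $r\to0$ and using (7) gives (1). Letting $q\to p$ in (1) gives the bound on $\mathfrak S$.

**(iii)⇒(i) for $\varepsilon>0$: convexity of $I(x)$.** It suffices to show that a segment $[v_0,v_1]\subset\overline{I(x)}$ with endpoints in $I(x)$ lies in $I(x)$. Indeed, for any $v_0,v_1\in I(x)$, the set of $\tau\in(0,1]$ with $\tau[v_0,v_1]\subset I(x)$ is then nonempty, open and closed.

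Let $v$ belong to such a segment. For $\tau<1$, the scaled segment lies in $I(x)$. On it, $A_x(\cdot)(\xi,\xi)-\langle\cdot,\xi\rangle^2/\varepsilon$ is concave, so $A_x(\tau v)$ is bounded below as $\tau\uparrow1$. It is bounded above by Hessian comparison.

In a parallel frame, write Jacobi fields along $t\mapsto\exp_x(tv)$ as
$$J(1)=J_0(v)J(0)+J_1(v)J'(0).$$
The matrix $(J_0\ J_1)$ has rank $n$, and $J_0=J_1A_x$ on $I(x)$. Boundedness of $A_x(\tau v)$ shows that the range of $J_0(v)$ lies in that of $J_1(v)$. Hence $J_1(v)$ is invertible, and $v$ is not conjugate.

If $v\notin I(x)$, there must then be a second minimizing vector $w\ne v$ with the same endpoint. Applying Lemma 9 on the scaled segments and letting $\tau\uparrow1$ gives
$$\exp_xv\in H_x(\{\exp_xv_0,\exp_xv_1\}).\tag{9}$$
By Lemma 3, $w$ lies on $[v_0,v_1]$, and $|w|=|v|$. The unique point $v_*$ of least norm on the segment has no such partner, so $v_*\in I(x)$. Now repeat the argument on $[v_0,v_*]$ and on $[v_*,v_1]$. The norm is injective on each, so both lie in $I(x)$.

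**The case $\varepsilon=0$.** We use Loeper's maximum principle in the following form. On a complete manifold satisfying $(\mathrm C_0)$, every function $h_{x,z}\circ\exp_x$ has convex sublevel sets in $I(x)$ (Lebedeva et al., 2019, Proposition 1.4). Hence
$$h_{x,z}(\widetilde B_\pi(x))\le\sup\{h_{x,z}(y):(x,y)\in\operatorname{spt}\pi\}$$
for almost every $x$ and all $z$. Summing over cycles proves (ii).

Conversely, assume (iii). Apply the claim of A.1 to the tangential projections of $\pi_N$, with a two-point row $\rho$ and with the $z_i$ chosen outside the relevant cut loci. It gives (9) for all $v_0,v_1\in I(x)$ and all $v\in[v_0,v_1]$. Lemma 4 then forces MTW.

Convexity of $I(x)$ is automatic if $n=1$. Otherwise, let $v$ be interior to $[v_0,v_1]$, and let $w$ be minimizing with $\exp_xw=\exp_xv$. By (9) and Lemma 3, $w$ lies on every segment through $v$ with endpoints in $I(x)$. Since $I(x)$ is open, there are two nonparallel such segments, so $w=v$. The same argument applies to $tv$ for $t$ slightly above 1. Thus $v\in I(x)$. ∎

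### A.9 Proof of Corollary 11

The first statement follows from Lemma 4 and Proposition 2.

For the second, let $T$ be the tangential projection on split rows and keep the destination of every other row. By the maximum principle used in A.8, each value of $T$ lies in the hull of its row. So $T$ is optimal, as in A.1.

Take a split row at $x$ and one of its destinations $y_0$. The row and its Fréchet means lie within distance $2s$ of $y_0$. Equip $T_xM$ with the Euclidean norm $|(d\exp_x)_{\log_xy_0}(\cdot)|$. For small $s$, the map $\exp_x$ is $(1+O_K(s))$-bi-Lipschitz on the ball of radius $3s$ about $\log_xy_0$, and the image contains all these points. The linear mean minimizes mean squared distance in every Euclidean norm. Hence $F_{\pi_x}(T(x))\le(1+C_Ks)V_\pi(x)$, and we sum over rows. ∎

### A.10 Proof of Lemma 12

First let $M=G$, and identify $T_yG$ with the Lie algebra by left translation, so that $\exp_yw=ye^w$. Suppose $\rho$ has a smooth density $\varrho$. Let $W$ be a standard Brownian motion in the Lie algebra, and solve the Stratonovich equation
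$$dX^w_t=X^w_t\circ(\sqrt\varepsilon\,dW_t+w\,dt),\qquad X_0^w=y.$$
Its generator is $\frac\varepsilon2\Delta+w$, where $w$ acts as a left-invariant vector field. The flow of $w$ consists of right translations. These are isometries, so they commute with $\Delta$. Hence
$$\mathbb E\,\varrho(X_1^w)=(P_\varepsilon\varrho)(ye^w)=U(\exp_yw).$$
The Cameron–Martin formula gives
$$U(\exp_yw)=e^{-|w|^2/2\varepsilon}\,\mathbb E\big[\varrho(X_1^0)\,e^{\langle w,W_1\rangle/\sqrt\varepsilon}\big].$$
This is the required representation.

For general $\rho$, apply it to $P_\delta\rho$ and let $\delta\downarrow0$. The Laplace transforms converge to a finite limit at every $w$. The representing measures are therefore tight, and every exponential is uniformly integrable. A weak limit $\sigma_y$ represents $U$.

For $M=G/K$, the quotient map is a Riemannian submersion with totally geodesic fibers, so pullback commutes with the heat semigroup. The lift of $U$ therefore has the same form on $G$. Horizontal geodesics project to geodesics. Restricting the representation on $G$ to horizontal vectors, and projecting its measure onto them, gives the representation on $T_yM$.

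Finally, suppose $\sigma_y$ were carried by an affine hyperplane with unit normal $e$. Then $\log U(\exp_y(se))+s^2/2\varepsilon$ would be affine in $s\in\mathbb R$. This is impossible, because $\log U$ is bounded. ∎

### A.11 Proof of Theorem 13

Fix $x$, put $y=\widehat B(x)$, and define
$$Q(w):=\phi(\exp_yw)+\tfrac12|w|^2,\qquad w\in T_yM.$$
By Lemma 12, $Q/\varepsilon$ is the logarithm of a Laplace transform. Its Hessian is the covariance of an exponential tilt of $\sigma_y$, so it is positive definite everywhere.

Let $w_0$ be the initial velocity of the geodesic obtained by reversing $t\mapsto\exp_x(t\nabla\phi(x))$. Then $\exp_yw_0=x$ and $(d\exp_y)_{w_0}w_0=-\nabla\phi(x)$. By the Gauss lemma, $dQ(w_0)=0$. So $w_0$ is the unique global minimizer of $Q$.

Comparing $w_0$ with other preimages of $x$ shows that it is minimizing. Comparing it with a minimizing vector from $y$ to $z\ne x$ gives
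$$\phi(z)+c(z,\widehat B(x))>\phi(x)+c(x,\widehat B(x)).\tag{10}$$
Summing over cycles shows that $\widehat B$ is optimal for every source. Inequality (10) also shows that $\widehat B(x)$ determines $x$, so $\widehat B$ is injective.

At a point of $\operatorname{Cut}(y)$, the symmetric second difference quotients of $c(\cdot,y)$ are unbounded below (Cordero-Erausquin et al., 2001, Proposition 2.5). By (10), a smooth function touches $c(\cdot,y)$ from below at $x$. Hence $x\notin\operatorname{Cut}(y)$, and $\nabla\phi(x)\in I(x)$.

Near $x$ we now have $\phi+c(\cdot,y)=Q\circ\log_y$. Its Hessian at the critical point $x$ is positive definite, which is (2).

Differentiating the identity $\nabla\phi(x)+\nabla_1c(x,\widehat B(x))=0$ gives
$$\nabla^2\phi+A_x(\nabla\phi)=-\nabla^2_{12}c\circ d\widehat B.$$
By (2), $d\widehat B$ is invertible. An injective local diffeomorphism of a compact connected manifold to itself is a diffeomorphism. ∎
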